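# A Square-Root Law for the Transmissions of Adaptive Event-triggered Control with Sampled Controller Dynamics and a Fast Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In event-triggered control, a smaller threshold is expected to buy accuracy with extra transmissions. This paper shows that the opposite can happen when the controller dynamics are themselves sampled. We count the events of the adaptive output feedback scheme of Zuo and Zhu, for any order $n\ge2$ and $\mathcal C^3$ nonlinearities, on a fixed time interval and for a large last filter gain $\rho$. The nominal trajectory is assumed generic, with at least one turning point of the last virtual input. In an explicit range of thresholds, and under a nonresonance condition on the initial filter state, the number of transmissions is asymptotic to $\Lambda\rho\sqrt{\gamma_f}$, where $\gamma_f$ is the filter threshold and $\Lambda$ is explicit. Lowering $\gamma_f$ in this range reduces both the traffic and the deviation from the nominal trajectory. At the lower end of the range the two channels carry $\Theta(\rho^{4/5})$ packets, whereas fixed thresholds and periodic updates need at least order $\rho$.

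**Index Terms:** Event-triggered control; Sampled controller dynamics; Dynamic filtering; Number of transmissions.

## I. Introduction

Event-triggered control is used in networked systems to save communication [2], [3]. For uncertain nonlinear plants, adaptive designs are available with an event-triggered output [4] or input [5]. Zuo and Zhu [1] also sample the controller dynamics. Their observer, adaptive law and dynamic filters [6] move along straight lines, and a single detector refreshes all of them, together with the input, when any one has moved by its threshold. They prove practical stability and exclude Zeno behavior. Their simulations show the usual trade-off, in which smaller thresholds give better accuracy and more packets.

How many packets does this loop send, and is the trade-off always there? The dwell-time estimate of [1] gives no bound better than order $\rho/\gamma_f$. Average inter-event times can be computed for linear periodic event-triggered loops [7], and Gleizer, Madnani and Mazo [8] show that a synthesized scheduler which triggers early can lengthen them. Those works concern static linear feedback. The closest relative of the sampled dynamics is Kofman's quantized-state control [9], where each state is refreshed separately. Quantized-state integration is known to produce fast oscillations on stiff systems, which led to modified integrators [10]. Normalized gradient descent has a similar period-two oscillation [11]. It is also known that a deliberate mixture of long and short Euler steps can pass the stability limit of a stiff equation [12], [13]. To our knowledge, no asymptotic event count is available for a nonlinear loop with sampled controller dynamics.

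This paper gives such a count for the unmodified scheme of [1], on a finite horizon, under the generic Assumption 2.1 and the tuning (8). The contributions are as follows. (1) We show that the simultaneous refresh couples the filter clause of the detector to an observer clause. The latter acts as a reflecting barrier for the phase of the filter oscillation, so that long and short steps arise without a scheduler. (2) We find the number of events up to each time, with its leading constant. The leading term is proportional to $\rho\sqrt{\gamma_f}$ and comes from bursts just after the turning points of the virtual input, where that signal is slowest. (3) We obtain a tuning with $O(\rho^{4/5})$ packets. Fixed thresholds, thresholds of order $1/\rho$ and periodic updates all cost at least order $\rho$.

Section II states the problem. Section III proves the counting law, Section IV gives an example, and Section V concludes.

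## II. Notations and Problem Formulation

### A. Notations

$\|\cdot\|$ is the Euclidean norm and $v^+=\max\{v,0\}$. Derivatives at event times are right derivatives. The letters $C,c$ without subscripts denote positive constants that may change from line to line. These constants, and those in $O(\cdot)$, may depend on the plant, the gains other than $\rho$, and the quantities $T$, $X(0)$ and $E$ introduced below. Unless stated otherwise, they do not depend on $\rho$ or the thresholds.

### B. Problem Formulation

We recall the closed loop of [1]. The plant is

$$\dot x_i=x_{i+1}+\theta\psi_i(y)\ \ (i<n),\qquad \dot x_n=u+\theta\psi_n(y),\qquad y=x_1,\tag{1}$$

where $n\ge2$ and $\theta$ is an unknown constant. We take $\psi=[\psi_1,\dots,\psi_n]^T\in\mathcal C^3$. The plant-side detector ED1 transmits at $\bar t_0=0$ and at

$$\bar t_{l+1}=\inf\{t>\bar t_l:|y(t)-y(\bar t_l)|\ge\gamma_y\}.\tag{2}$$

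The last transmitted value is $\bar y(t)$. The controller states are $\xi,\zeta\in\mathbb R^n$, $\hat\theta\in\mathbb R$ and $\alpha_f=[\alpha_{2f},\dots,\alpha_{nf}]^T$. With $z_i=\xi_i-\alpha_{if}$, the virtual inputs are

$$\begin{aligned}\alpha_1&=-c_1\bar y-\hat\theta(\psi_1(\bar y)+\zeta_2),\\ \alpha_i&=-c_iz_i-k_i(\bar y-\xi_1)+\rho_i(\alpha_{i-1}-\alpha_{if}),\quad 2\le i\le n.\end{aligned}\tag{3}$$

On $[t_j,t_{j+1})$, with every right-hand side evaluated at $t_j$,

$$\begin{gathered}u=\alpha_n,\qquad \dot\xi=A_c\xi+k\bar y+bu,\qquad\dot\zeta=A_c\zeta+\psi(\bar y),\\ \dot{\hat\theta}=\bar y(\psi_1(\bar y)+\zeta_2)-\delta\hat\theta,\qquad\dot\alpha_{if}=\rho_i(\alpha_{i-1}-\alpha_{if}).\end{gathered}\tag{4}$$

Here $c_i,\rho_i,\delta>0$ and $b=[0,\dots,0,1]^T$. The Hurwitz matrix $A_c$ has first column $-k$, ones on the superdiagonal and zeros elsewhere.

The controller-side detector ED2 sets $t_0=0$. It takes $t_{j+1}$ to be the first time after $t_j$ at which one of the clauses

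$$|\Delta\bar y|\ge\gamma_{\bar y},\quad\|\Delta\xi\|\ge\gamma_\xi,\quad\|\Delta\zeta\|\ge\gamma_\zeta,\quad|\Delta\hat\theta|\ge\gamma_h,\quad\|\Delta\alpha_f\|\ge\gamma_f\tag{5}$$

holds, where $\Delta$ denotes the increment since $t_j$. Let $N_1(t)$ and $N_2(t)$ count the events of ED1 and ED2 in $(0,t]$.

In dynamic filtering, the last gain $\rho=\rho_n$ is chosen after the others and is taken large. Write $a=\alpha_{nf}$ and

$$X=(x_1,\dots,x_{n-1},\,x_n-a,\,\xi_1,\dots,\xi_{n-1},\,z_n,\,\zeta,\,\hat\theta,\,\alpha_{2f},\dots,\alpha_{(n-1)f}).$$

Since $u-\dot a=-c_nz_n(t_j)-k_n(\bar y-\xi_1)(t_j)$, the gain $\rho$ cancels from $\dot X$. The loop becomes

$$\dot X=f\big(X,a,X(t_j),a(t_j),\bar y(t_j)\big),\qquad\dot a=\rho e_j,\tag{6}$$

where $R(X,\bar y)=\alpha_{n-1}$ and $e_j=R(X(t_j),\bar y(t_j))-a(t_j)$. The maps $f$ and $R$ are $\mathcal C^3$ and do not involve $\rho$ or the thresholds. We fix $X(0)$ and a bound $E\ge|e_0|$.

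Put $R_0(X)=R(X,X_1)$. The *nominal loop* has no sampling and an ideal last filter:

$$\dot X^*=F(X^*),\quad X^*(0)=X(0),\quad F(X)=f(X,R_0(X),X,R_0(X),X_1).\tag{7}$$

Its last filter input is $r(t)=R_0(X^*(t))$. Its plant state $x^*$ has $x_i^*=X_i^*$ for $i<n$ and $x_n^*=X_n^*+r$.

**Assumption 2.1.** The solution $X^*$ exists on $[0,T]$, and $\dot\zeta^*\ne0$ there. The zeros $\tau_1<\dots<\tau_m$ of $\dot r$ in $[0,T]$ are simple and lie in $(0,T)$.

We call the $\tau_i$ *turning points*. The next lemma, proved in the appendix, shows that the assumption is generic.

**Lemma 2.1.** For almost every $X(0)$, Assumption 2.1 holds for all $T>0$ in the existence interval of $X^*$, apart from isolated values.

The objective is to determine $N_1+N_2$ when $\rho$ is large.

## III. Main Results

Write $g=\gamma_f$, $H=\gamma_\zeta$ and $\mu=H/g$. We consider tunings that satisfy

$$\gamma_y\le H,\qquad\gamma_\xi\ge2g,\qquad\gamma_h\ge g,\qquad\gamma_{\bar y}\ge g,\tag{8a}$$

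$$\epsilon:=\frac1{\rho H}+\frac{\rho H^2}{g}\le2\sqrt g,\tag{8b}$$

$$\operatorname{dist}(e_0/g,\mathbb Z)\ge\sqrt\epsilon.\tag{8c}$$

For instance, (8b) holds if $H=\rho^{-4/5}$ and $g\ge\rho^{-2/5}$. The nonresonance condition (8c) excludes a fraction $2\sqrt\epsilon$ of the initial filter states, among them $e_0=0$.

The two terms of $\epsilon$ have product $\mu$. Hence

$$\mu\le\epsilon^2/4\le g,\qquad H\le g^2,\qquad1/\rho\le\epsilon H.\tag{9}$$

In Lemmas 3.1–3.4, Assumption 2.1 and (8) are in force and $g\le\gamma_0$. The constant $\gamma_0\in(0,1/4)$ will be decreased finitely many times.

### A. The Sampled Filter

Choose $\eta>0$ so that $\|A_c\zeta+\psi(\bar y)\|\ge c$ whenever $X$ is within $\eta$ of $X^*([0,T])$ and $|\bar y-X_1|\le\eta$. Let $M$ bound $|R|$ on this compact set. Let $T'\le T$ be the largest time up to which

$$\|X-X^*\|\le\eta,\qquad|a|\le M+E+1.$$

While these bounds hold, $\|\dot X\|\le C$ and $|\dot a|\le C\rho$. The output clause of (5) can fire only at ED1 events. Thus events do not accumulate, and the solution exists on $[0,T']$. We work on this interval until Lemma 3.3 shows that $T'=T$.

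Define

$$h_j=t_{j+1}-t_j,\quad q_j=e_j/g,\quad p_j=|q_j|,\quad K_j=\frac{\rho H}{\|\dot\zeta(t_j)\|},\quad\lambda_j=(1-K_jp_j)^+.$$

The number $K_j/\rho$ is the deadline imposed by the $\zeta$-clause. Since $c\rho H\le K_j\le C\rho H$, the $\zeta$-clause and the filter clause give

$$h_j\le\min\{CH,\ 1/(\rho p_j)\},\qquad1/K_j+\mu K_j\le C\epsilon.\tag{10}$$

The bound on $h_j$ also applies to the elapsed part of a last, incomplete step. For small $\gamma_0$ we have $K_j\ge1$.

**Lemma 3.1.** For every complete step,

$$\rho h_jp_j=1-\lambda_j-\omega_j,\qquad0\le\omega_j\le Ch_j,\tag{11}$$

$$q_{j+1}=q_j-(1-\lambda_j)\operatorname{sgn}q_j+d_j,\tag{12}$$

where the sums $D_{i,l}=\sum_{j=i}^{l-1}d_j$ satisfy

$$D_{i,l}=\frac{R_0(X(t_l))-R_0(X(t_i))}{g}+O(\mu+t_l-t_i).\tag{13}$$

Moreover, there is $\nu\le C\mu$ such that $|d_j|+|1/K_{j+1}-1/K_j|\le\nu$ for all these steps.

**Proof:** By (10) and $\gamma_y\le H$, both $X$ and $\bar y$ change by $O(H)$ during a step. Since $\xi_n=z_n+a$, the state $\xi$ changes by at most $g+CH$. As $H\le g^2$, (8a) shows that only the $\zeta$-clause and the filter clause can fire. In either case,

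$$\rho h_jp_j\le\min\{K_jp_j,1\}=1-\lambda_j.$$

If the $\zeta$-clause fires, then $\rho h_j=K_j$ and equality holds. If the filter clause fires, then $(\rho h_jp_j)^2+(h_jw_j/g)^2=1$, where $w_j\le C$ is the speed of the other filter states. In that case

$$\rho h_jp_j\ge1-Ch_j^2/g^2\ge1-Ch_j.$$

This proves (11). Equation (12) follows from (6), with

$$d_j=\frac{R(X,\bar y)(t_{j+1})-R(X,\bar y)(t_j)}g+\omega_j\operatorname{sgn}q_j.$$

Summing and using $|\bar y-y|\le H$ gives (13). In particular, $|d_j|\le C\mu$. Finally, $\dot\zeta$ changes by $O(H)$ from one step to the next, so $|1/K_{j+1}-1/K_j|\le C/\rho\le C\mu$. ∎

Let $J=\lfloor p_0\rfloor$. We call the fractional part $s_j=q_j-\lfloor q_j\rfloor$ the *phase*.

**Lemma 3.2.** The first $J$ steps take at most time $H$, and $|e_j|\le E+g$ for all $j$. For $j\ge J$ we have $0<p_j<1$, and the signs of $q_j$ alternate. For these $j$,

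$$\lambda_j\le C\epsilon,\qquad p_j+p_{j+1}=1+O(\epsilon),\qquad s_{j+1}=s_j+d_j+\lambda_j\operatorname{sgn}q_j.\tag{14}$$

The correction $\lambda_j\operatorname{sgn}q_j$ is positive only if $s_j\le C\epsilon$, and negative only if $s_j\ge1-C\epsilon$.

**Proof:** By the symmetry of (12), suppose $q_0=J+\vartheta>0$. By (8c), $\sqrt\epsilon\le\vartheta\le1-\sqrt\epsilon$.

Let $j\le J$, and suppose $q_i\ge J-i$ for all $i<j$. Then $\lambda_i=0$ for $i<j$, and (9), (10) give

$$t_j\le\sum_{i<j}\frac1{\rho(J-i)}\le\epsilon H\big(1+\ln(1+E/g)\big)\le H.$$

By (12) and (13), $q_j=J-j+\vartheta+O(\mu)\ge J-j$. Induction proves the claims about the first $J$ steps and gives $p_J=\vartheta+O(\mu)$.

Next we prove that, for $j\ge J$,

$$1/K_j-2\nu\le p_j\le1-1/K_j+\nu.\tag{15}$$

Both bounds lie in $(0,1)$, because $\nu K_j\le C\epsilon$. They hold at $j=J$, because $1/K_J+\mu\le C\epsilon$. Suppose they hold at $j$. Then $\lambda_j\le2\nu K_j\le C\epsilon$. Put

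$$p'=-q_{j+1}\operatorname{sgn}q_j=1-p_j-\lambda_j-d_j\operatorname{sgn}q_j.$$

Since $p+(1-Kp)^+\ge1/K$ for $K\ge1$, we have $p'\le1-1/K_{j+1}+\nu$. If $\lambda_j=0$, the upper bound in (15) gives

$$p'\ge1/K_j-\nu-|d_j|\ge1/K_{j+1}-2\nu.$$

If $\lambda_j>0$, then $p_j<1/K_j$, and so $p'\ge1-C\epsilon\ge1/K_{j+1}$. In both cases $p'>0$. Thus the sign changes, $p_{j+1}=p'$, and (15) holds at $j+1$.

Now $s_j=p_j$ if $q_j>0$, and $s_j=1-p_j$ if $q_j<0$. This gives (14). The last claim follows because $\lambda_j>0$ requires $p_j<1/K_j$. ∎

**Lemma 3.3.** We have $T'=T$, and $\|X-X^*\|\le Cg$ on $[0,T]$. Also $|a-r|\le Cg$ on $[t_J,T]$, and for $J\le i\le l$,

$$D_{i,l}=\int_{t_i}^{t_l}\Big(\frac{\dot r(t)}g+O(1)\Big)dt+O(\mu).\tag{16}$$

**Proof:** On a step with $j\ge J$, we have $|e_j|\le g$ and $|a-a(t_j)|\le g$. Hence $a$ and $a(t_j)$ both equal $R_0(X)+O(g)$, and $\dot X=F(X)+O(g)$. On the earlier steps, whose total length is at most $H$, we have $\dot X=F(X)+O(1)$.

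Gronwall's inequality gives $\|X-X^*\|\le Cg$ on $[0,T']$. Lemma 3.2 gives $|a|\le M+E+2g$. Both inequalities defining $T'$ are therefore strict, so $T'=T$.

On $[t_J,T]$ it follows that $a=r+O(g)$ and $\frac d{dt}R_0(X)=\dot r+O(g)$. Substituting the latter in (13) gives (16). ∎

### B. Reflection of the Phase

By (14) and (16), the phase follows $r/g$ and is reflected near $0$ and $1$. The next proof uses the last-visit argument familiar from Skorokhod's reflection problem [14].

Set $s(t)=s_j$ on $[t_j,t_{j+1})$ for $j\ge J$, and define

$$\ell_i=\sqrt{2g/|\ddot r(\tau_i)|}.$$

**Lemma 3.4.** Let $\tau<\tau'$ be consecutive points of $\{0,\tau_1,\dots,\tau_m,T\}$. On $[\tau,\tau']$, put $\sigma=s$ if $r$ increases and $\sigma=1-s$ if $r$ decreases. There is a constant $B$ such that, for $t\in[\tau,\tau']$:

1. If $\tau=0$ and $t\ge Bg$, then $\sigma(t)=1+O(g+\epsilon)$.
2. If $\tau=\tau_i$ and $t-\tau\ge B\sqrt g$, then $\sigma(t)=1+O(g+\epsilon)$.
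3. If $\tau=\tau_i$ and $t-\tau\le B\sqrt g$, then $\sigma(t)=\min\{1,(t-\tau)^2/\ell_i^2\}+O(\sqrt g)$.

**Proof:** Changing the signs of $q_j$, $d_j$ and $r$ exchanges $s$ and $1-s$, so assume that $r$ increases. Let $\iota$ be the index of the step containing $\max\{\tau,t_J\}$. Then $|t_\iota-\tau|\le CH$.

*Step 1: the increments are almost nonnegative.* Since the zeros of $\dot r$ are simple, $\dot r(t)\ge c\min\{t-\tau,\tau'-t\}$ on $[\tau,\tau']$. If $t_\iota<\tau$, then $\dot r\ge-CH$ on $[t_\iota,\tau]$. The integrand in (16) is therefore bounded below by $-C$, and is nonnegative outside a set of length $O(g)$. Hence

$$D_{j,l}\ge-Cg\qquad\text{for }\iota\le j\le l,\ t_l\le\tau'.$$

*Step 2: reflection.* We claim that, for such $l$,

$$s_l=\min\{1,s_\iota+D_{\iota,l}\}+O(g+\epsilon).\tag{17}$$

Clearly $s_l\le1$. If no correction in (14) with index in $[\iota,l)$ is positive, then $s_l\le s_\iota+D_{\iota,l}$. Otherwise, let $j$ be the last index with a positive correction. Then $s_{j+1}\le C\epsilon$, and

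$$s_l\le C\epsilon+D_{\iota,l}-D_{\iota,j+1}\le D_{\iota,l}+C(g+\epsilon).$$

If no correction is negative, then $s_l\ge s_\iota+D_{\iota,l}$. Otherwise, the last index $j$ with a negative correction gives

$$s_l\ge1-C\epsilon+D_{j+1,l}\ge1-C(g+\epsilon).$$

This proves (17).

*Step 3: evaluation.* For $t\in[t_l,t_{l+1})\cap[\tau,\tau']$, (16) gives

$$D_{\iota,l}=\frac{r(t)-r(\tau)}g+O(\mu+t-\tau).$$

If $\tau=0$, then $r(t)-r(0)\ge ct$ on the interval. If $\tau=\tau_i$, then $r(t)-r(\tau)\ge c(t-\tau)^2$. For large $B$, we therefore have $D_{\iota,l}\ge1$ in cases 1 and 2, and (17) proves these cases.

In case 3, apply case 1 or 2 to the preceding interval, on which $r$ decreases. This gives $s_\iota=s(\tau)=O(g+\epsilon)$. Since $r\in\mathcal C^3$, Taylor's formula gives $D_{\iota,l}=(t-\tau)^2/\ell_i^2+O(\sqrt g)$. Now use (17) and $\epsilon\le2\sqrt g$. ∎

### C. Number of Transmissions

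Let $G(v)=\frac23v^3-\frac25v^5$ on $[0,1]$. Extend it by $G=0$ for $v<0$ and $G=\frac4{15}$ for $v>1$.

**Theorem 3.1.** Consider the closed loop (1)–(5) under Assumption 2.1. There are $\gamma_0,C>0$ such that the following holds for all $\rho$ and all thresholds satisfying (8) with $\gamma_f\le\gamma_0$. The solution exists on $[0,T]$ without Zeno behavior, $N_1(T)\le C/\gamma_y$, and for all $t\in[0,T]$,

$$-C\rho\gamma_f\ \le\ N_2(t)-\rho\sum_{i=1}^m\ell_i\,G\Big(\frac{t-\tau_i}{\ell_i}\Big)\ \le\ C\rho(\gamma_f+\epsilon).\tag{18}$$

In particular,

$$N_2(T)=\Lambda\rho\sqrt{\gamma_f}+O\big(\rho(\gamma_f+\epsilon)\big),\qquad\Lambda=\frac{4\sqrt2}{15}\sum_{i=1}^m\frac1{\sqrt{|\ddot r(\tau_i)|}}.\tag{19}$$

Moreover, $|y-x_1^*|\le C\gamma_f$ on $[0,T]$, and

$$\gamma_f/3\le\max_{\gamma_\zeta\le t\le T}\|x(t)-x^*(t)\|\le C\gamma_f.\tag{20}$$

**Proof:** Existence and the upper error bounds follow from Lemma 3.3, since $x_n=X_n+a$ and $t_J\le H$. The bound on $N_1$ follows from $|\dot y|\le C$.

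During a complete step in $[H,T]$, the state $a$ moves by $g(1+O(\epsilon))$, by (11) and (14). Meanwhile $X_n$ and $x_n^*$ move by $O(H)$. Thus $|x_n-x_n^*|\ge g/3$ at one end of the step, which proves (20).

We now count the events. For $j\ge J$ we have $s_j(1-s_j)=p_j(1-p_j)$, so (11) and (14) give

$$\rho h_js_j(1-s_j)=1-p_j+O(\epsilon).$$

By (14), two consecutive such terms add up to $1+O(\epsilon)$. An unpaired or incomplete step contributes at most $1$, by (10). Hence, for $t\ge t_J$,

$$N_2(t)=J+(1+O(\epsilon))I(t)+O(1),\qquad I(t)=2\rho\int_{t_J}^ts(1-s)\,dt'.\tag{21}$$

Let $S(t)$ be the term subtracted from $N_2(t)$ in (18). We evaluate $I$ by Lemma 3.4, taking $B$ so large that $B\sqrt g\ge\ell_i$ for all $i$.

The interval $[t_J,Bg]$ contributes $O(\rho g)$. Since $G'(v)=2v^2(1-v^2)$ on $[0,1]$, the part of $[\tau_i,\tau_i+B\sqrt g]$ before $t$ contributes

$$\rho\ell_iG\big((t-\tau_i)/\ell_i\big)+O(\rho g).$$

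At all remaining times, $0\le s(1-s)\le C(g+\epsilon)$. Therefore

$$-C\rho g\le I-S\le C\rho(g+\epsilon).$$

In particular $I\le C\rho\sqrt g$, so $\epsilon I\le C\rho g$. By (9), $1\le\rho g$ and $0\le J\le E/g\le C\rho\epsilon$. Substituting in (21) proves (18) for $t\ge t_J$. For $t<t_J$, it follows from $S(t)=0$ and $0\le N_2(t)\le J$. Taking $t=T$ gives (19). ∎

**Corollary 3.1.** Suppose Assumption 2.1 holds with $m\ge1$. Fix $e_0\ne0$ and $\gamma_\xi,\gamma_h,\gamma_{\bar y}>0$. Set $\gamma_y=\gamma_\zeta=\rho^{-4/5}$, and let $\gamma_f$ range over the numbers $|e_0|/(l+\frac12)$, $l\in\mathbb N$. There is $\gamma_1>0$ such that

$$c\rho\sqrt{\gamma_f}\le N_1(T)+N_2(T)\le C\rho\sqrt{\gamma_f}\qquad\text{for }\rho^{-2/5}\le\gamma_f\le\gamma_1.$$

The total is asymptotic to $\Lambda\rho\sqrt{\gamma_f}$ if $\gamma_f\to0$ and $\rho^{2/5}\gamma_f\to\infty$. Lowering $\gamma_f$ alone across the range reduces the total from $\Theta(\rho)$ to $\Theta(\rho^{4/5})$, and the error (20) from $\Theta(1)$ to $\Theta(\rho^{-2/5})$.

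**Proof:** Here $\epsilon\le2\rho^{-1/5}\le2\sqrt{\gamma_f}$, and (8a), (8c) hold for small $\gamma_1$. Also $N_1(T)\le C\rho^{4/5}$. Apply (18) and (20). ∎

**Remark 3.1.** By (21), the event rate is essentially $2\rho s(1-s)$. While $r$ is monotone, the $\zeta$-clause holds $s$ near $0$ or $1$, and the rate is $o(\rho)$. After a turning point, $s$ must cross the whole interval. This lasts until $r$ has moved back by $\gamma_f$, so a smaller threshold shortens the burst. If $m\ge1$, $\gamma_f\to0$ and $\epsilon=o(\sqrt{\gamma_f})$, then all but a vanishing fraction of the ED2 events lie in the windows $[\tau_i,\tau_i+\ell_i]$.

The next proposition shows that three natural alternatives cost at least order $\rho$. It is proved in the appendix.

**Proposition 3.1.** Fix the initial state and $T>0$, and let $\rho$ be sufficiently large.

1. If the thresholds are fixed and $e_0\notin\min\{\gamma_\xi,\gamma_f\}\mathbb Z$, then $N_2(T)\ge c\rho$. Here $c$ depends on $e_0$ and the thresholds.
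2. Under Assumption 2.1, if all thresholds are sufficiently small, then $N_2(T)\ge c/\gamma_f$. This is at least of order $\rho$ when $\rho\gamma_f$ is bounded.
3. Fix $\kappa>0$ and a bounded set of closed-loop states. Replace ED2 by $t_j=jh$ with $h\ge(2+\kappa)/\rho$. If $e_0\ne0$ and $\gamma_y$ is sufficiently small, the state leaves that set by time $T$.

The parameter selection in [1] keeps $\rho\gamma_f$ small, whereas (8b) makes it large. The last proposition, also proved in the appendix, shows that a large $\rho\gamma_f$ preserves practical stability of the nominal loop. It applies to (8) with, for example, $\gamma_\xi=\gamma_h=\gamma_{\bar y}=2\gamma_f$.

**Proposition 3.2.** Let $V\in\mathcal C^1$ and $v_1<v_2$. Suppose that $\{V\le v_2\}$ is compact, $\nabla V\cdot F<0$ on $\{v_1\le V\le v_2\}$, and $V(X(0))<v_2$. If $1/\rho$ and all thresholds are sufficiently small, with no condition on their ratios, then the solution is bounded and free of Zeno behavior on $[0,\infty)$. Moreover, $V(X(t))\le v_1$ for all large $t$.

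**Remark 3.2.** The definition of $\epsilon$ gives $\epsilon^3\ge1/(\rho g)$, so (8b) forces $g\ge(8\rho)^{-2/5}$. When $m\ge1$, (18) then shows that $\rho^{4/5}$ is the best order among the tunings of Theorem 3.1. We do not prove that it is best among all tunings. The counts concern a fixed horizon and say nothing about the steady-state event rate.

## IV. Example

Take the plant simulated in [1], with $n=2$, $\psi_1=\cos y$, $\psi_2=y+1$, $\theta=1$ and $c_1=8.5$. Let $X^\circ$ have second entry $-1$ and all other entries zero. At $X^\circ$ the nominal loop satisfies

$$\dot y=\dot{\hat\theta}=\ddot{\hat\theta}=\dot r=0,\qquad\ddot y=1,\qquad\ddot r=-c_1,\qquad\dot\zeta=[1,1]^T.$$

A short nominal orbit segment with $X^\circ$ in its interior therefore satisfies Assumption 2.1 with $m=1$. In the asymptotic range of Corollary 3.1,

$$N_1(T)+N_2(T)\sim\frac4{15}\sqrt{\frac2{8.5}}\;\rho\sqrt{\gamma_f}\approx0.129\,\rho\sqrt{\gamma_f}.$$

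Almost all packets are sent in one burst of duration about $0.485\sqrt{\gamma_f}$. Dividing $\gamma_f$ by approximately four halves their number. This is a statement about large $\rho$, and does not conflict with the simulations at $\rho=12$ in [1].

## V. Conclusion

For the scheme of [1] with a fast last filter, we obtained the finite-horizon number and timing of transmissions under Assumption 2.1 and the tuning (8). When the virtual input has a turning point, the count grows like the square root of the filter threshold, so accuracy and traffic improve together. The cause is the simultaneous refresh of all controller states. It remains open whether a tuning outside (8) can beat the exponent $4/5$ for typical initial states.

## Appendix

**Proof of Lemma 2.1:** Let $\Phi_t$ be the local flow of $F$. The set where $\dot\zeta=0$ is the submanifold $\zeta=-A_c^{-1}\psi(X_1)$, which has codimension $n\ge2$. The orbits that meet it form a null set.

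Put $\phi=\nabla R_0\cdot F$, so that $\dot r=\phi(X^*)$. We claim that $\nabla\phi$ never vanishes. For $n\ge3$, the only argument of $R_0$ whose derivative contains $z_n$ is $\xi_{n-1}$. Hence $\partial\phi/\partial z_n=-c_{n-1}\ne0$. For $n=2$,

$$\partial\phi/\partial\zeta_1=k_2\hat\theta,\qquad\partial\phi/\partial X_2=-c_1-\hat\theta\psi_1'(X_1).$$

These cannot both vanish, because $A_c$ is Hurwitz and so $k_2>0$.

Thus $\Sigma=\{\phi=0\}$ is a $\mathcal C^2$ hypersurface, and in particular a null set. The map $(Z,t)\mapsto\Phi_{-t}(Z)$, defined on an open subset of $\Sigma\times\mathbb R$, is singular exactly where $\nabla\phi(Z)\cdot F(Z)=0$. By Sard's theorem, its critical values form a null set.

Outside these three null sets, $\dot\zeta^*$ never vanishes, $\dot r(0)\ne0$, and all zeros of $\dot r$ are simple. They are then isolated, and only they need to be excluded as values of $T$. ∎

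**Proof of Proposition 3.2:** Let $\bar\gamma$ be the largest threshold, and put $\tilde e=R_0(X)-a$. While $X$ stays in a fixed compact set and $|\tilde e|\le E+1$, we have $\|\dot X\|\le C$ and $|\dot a|\le C\rho$, so events do not accumulate.

The sampled quantities in (4) are controller states and $\bar y$. By (2) and (5), they differ from the current states and from $y$ by at most $2\bar\gamma$. Hence $\dot{\tilde e}=-\rho\tilde e+O(1+\rho\bar\gamma)$, and

$$\begin{aligned}|\tilde e|&\le E\exp(-\rho t)+C(\bar\gamma+1/\rho),\\ \|\dot X-F(X)\|&\le C\big(\exp(-\rho t)+\bar\gamma+1/\rho\big).\end{aligned}\tag{22}$$

For small $\bar\gamma+1/\rho$, the bound $|\tilde e|\le E+1$ is never reached. So (22) holds as long as $X$ remains in the compact set, which we now take to be $\{V\le v_2\}$.

Up to time $\rho^{-1/2}$, the value of $V$ changes by $O(\rho^{-1/2})$ and stays below $v_2$. After that time, (22) shows that $\dot V$ is bounded above by a negative constant on $\{v_1\le V\le v_2\}$. The claims follow. ∎

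**Proof of Proposition 3.1:** *Part 1.* Constants here may depend on $e_0$ and the thresholds. Put $g'=\min\{\gamma_\xi,\gamma_f\}$ and $e=R(X,\bar y)-a$.

While $\|X-X(0)\|\le1$ and $|e|\le|e_0|+\gamma_f+1$, we have $\|\dot X\|\le C$. Choose $T_0\le T$ small and independent of $\rho$. As long as these bounds hold in $[0,T_0]$, ED1 does not fire, and only the $\xi$-clause and the filter clause of ED2 can fire. Each step moves $a$ in the direction of $e_j$ by at most $\gamma_f$. Hence $|e(t)|\le\max\{|e_0|,\gamma_f\}+Ct$, and the bounds persist on $[0,T_0]$.

Both $\|\Delta\xi\|$ and $\|\Delta\alpha_f\|$ equal $|\Delta a|+O(h_j)$. Therefore $e_{j+1}=e_j\pm g'+O(h_j)$. After decreasing $T_0$,

$$|e_j|\ge\operatorname{dist}(e_j,g'\mathbb Z)\ge\operatorname{dist}(e_0,g'\mathbb Z)-CT_0\ge c.$$

Thus $h_j\le\gamma_f/(c\rho)$, and $[0,T_0]$ already contains at least $c\rho$ events.

*Part 2.* Apply (22) on a compact neighborhood of $X^*([0,T])$. By Gronwall's inequality, $a(t)\to r(t)$ for each $t\in(0,T]$ as $\bar\gamma+1/\rho\to0$. Since $r$ is not constant, the total variation of $a$ is at least $c$. Each step contributes at most $\gamma_f$ to it.

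*Part 3.* Suppose the state remains in the bounded set on $[0,T]$, and let the constants depend on this set and on $e_0$. The first step gives $\rho|e_0|\min\{h,T\}\le C$, so $h\le C/\rho$ for large $\rho$. By (6),

$$|e_{j+1}|\ge(1+\kappa)|e_j|-C(h+\gamma_y).$$

For large $\rho$ and small $\gamma_y$, induction gives $|e_j|\ge(1+\kappa/2)^j|e_0|$. The interval $[0,T]$ contains at least $c\rho$ steps, which contradicts boundedness. ∎
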